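# How Much Must Advertisers Say? A Tight Tradeoff Between Report Dimension and Worst-Case Welfare in Token-Level Advertising

Claude

*Autonomous unpublished manuscript*

## Abstract

Token-level advertising lets advertisers steer a language model through short reports, although their values range over exponentially many responses. The Latent Advertiser Mixture Auction (LAMA) of Liu et al. is truthful and loses at most $\beta\log n$ of the KL-regularized welfare, with $n$ advertisers and KL weight $\beta$. We determine how far other reporting formats can improve on this in their single-winner model.

Let $\mathcal V$ be the vocabulary and $N$ the number of responses, and let $W_n$ solve $We^W=(n-1)/e$. For fixed $n$ and $2|\mathcal V|\le d\le N$, the best worst-case loss of a truthful mechanism whose reports are continuous $\mathbb R^d$-valued functions of the type is
$$\beta\left(W_n-\Theta_n\!\left(\frac1{(1+\log(N/d))^2}\right)\right).$$
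LAMA's worst-case loss is exactly $\beta W_n$. Improving on it by a constant multiple of $\beta$ therefore requires dimension $\Omega(N)$, although LAMA's own reports allow such an improvement if incentives are ignored.

The lower bound rests on Gromov's waist theorem. It extends to finite messages, approximate truthfulness, and public randomness. For fixed $n$ and $\mathcal V$, continuous reports of LAMA's dimension, and KL divergence measured after averaging over a public seed, we obtain a sharp threshold. A seed of $(1-\Omega(1))\log_2N$ bits gains only $o(\beta)$, while $\log_2N+O(\log\log N)$ bits reduce the entire loss to $o(\beta)$.

## 1 Introduction

> *"Brevity is the soul of wit."*
> — William Shakespeare, *Hamlet*

An auction can use only what its bidders are able to tell it. In sponsored search this is a mild constraint, since one number describes the value of a click. A generated answer is different. An advertiser may care about the wording, the surrounding advice, and the other products mentioned. Its type is a table with one entry for every possible response, and no platform can read such a table while a user waits.

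Liu, Zhang, Yu, Ye, and Qi [1] propose a sequential model for this setting. Their mechanism, LAMA, asks each advertiser for one soft continuation value per candidate token. It is Markov dominant-strategy incentive compatible (DSIC) and individually rational (IR), and its KL-regularized welfare is within $\beta\log n$ of optimal. At the other extreme, the VCG mechanism asks for the entire table and loses nothing.

Many designs lie between these two. A platform could ask for values at several temperatures, for values several tokens ahead, or for a learned embedding of the reward function. One might expect the loss to fall steadily as reports become richer. Testing this expectation requires a bound that applies to every report of a given size, whatever its content.

Three features make such a bound difficult. Reports are real vectors, so counting messages is not enough. The mechanism is randomized and need only be truthful in expectation. Finally, the sharp bound is false without incentive constraints, so it cannot follow from an argument about information alone.

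We show that, in the worst case, the loss stays essentially at LAMA's level until the report dimension is a constant fraction of the size of the table. We also determine the order of the small improvement available before that point. In the following summary the number of advertisers is fixed, and loss is measured in the worst case over nonnegative rewards.

1. **A lower bound for arbitrary report formats.** If each first report is a continuous map into $\mathbb R^d$ or a string of $d$ bits, with $d\le N$, a truthful mechanism loses at least $\beta(W_n-O_n(\Lambda^{-2}))$, where $\Lambda=1+\log(N/d)$. This holds for every full-support reference model, and later reports may be unrestricted.
2. **A matching mechanism.** LAMA loses exactly $\beta W_n$. For $2|\mathcal V|\le d\le N$, a Markov DSIC and IR mechanism with continuous $d$-dimensional reports loses at most $\beta(W_n-10^{-4}\Lambda^{-2})$.
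3. **An exponential cost of incentives.** Without incentives, LAMA's $|\mathcal V|$-dimensional reports achieve a strictly smaller constant. Matching that constant truthfully with continuous reports requires dimension $\Omega_n(N)$.
4. **A threshold for public randomness.** With a $k$-bit public seed, the lower bound holds with $d2^k$ in place of $d$. A seed slightly longer than $\log_2N$ bits gives almost no loss with $|\mathcal V|$-dimensional reports, when KL divergence is measured after averaging over the seed.

## 2 Model

We use the single-winner model of [1] and add an optional public seed. Logarithms are natural unless marked otherwise, and $\mathcal H$ denotes Shannon entropy.

**Responses and types.** Fix a query $q$ and a vocabulary $\mathcal V$ that contains $\texttt{EOS}$, with $|\mathcal V|\ge3$. Generation stops at $\texttt{EOS}$ or after $L\ge1$ tokens. Let $\mathcal L$ be the set of complete responses and $\mathcal L(s)$ the set of those extending a prefix $s$. The number $N=|\mathcal L|$ lies between $(|\mathcal V|-1)^L$ and $|\mathcal V|^L$. A full-support reference policy $\pi_{\rm ref}$ induces a distribution $P_0$ on $\mathcal L$. Each of $n\ge2$ advertisers has a private reward function $r_i:\mathcal L\to\mathbb R_{\ge0}$.

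**Sequential mechanisms.** At each prefix $s$, the advertisers send simultaneous reports and the platform draws the next token. An advertiser sees the prefix but not the other reports. Its truthful report is a function $\eta_i(r_i,s)$ chosen by the designer. When a response $\ell$ is complete, one advertiser $i$ wins and receives $r_i(\ell)$. Payments may be collected at any step, utilities are quasi-linear, and the platform may use unlimited private randomness.

**Public seeds.** A *$k$-bit seed* is a random variable with at most $2^k$ values. It is independent of the types and is announced before the first report. Both the reporting rules and the platform's rules may depend on it. Probabilities and utilities are averaged over the seed. The model of [1] has $k=0$, which we assume unless a seed is mentioned.

**Welfare.** Under truthful reporting, let $\alpha_{i\ell}$ be the probability that $\ell$ is generated and $i$ wins, and let $x_\ell=\sum_i\alpha_{i\ell}$. For $\beta>0$, the welfare is
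$$\mathrm{SW}=\sum_{i,\ell}\alpha_{i\ell}r_i(\ell)-\beta\,\mathrm{KL}(x\,\|\,P_0).$$
For $k=0$ this equals the token-by-token objective of [1], by the chain rule. Define the *scores* $y_{i\ell}=r_i(\ell)/\beta+\log P_0(\ell)$. Every nonnegative score vector is a valid type. The Gibbs variational principle gives
$$\frac{\mathrm{SW}}\beta=\langle\alpha,y\rangle+\mathcal H(x)\ \le\ \log\sum_\ell\max_i e^{y_{i\ell}}=\frac{\mathrm{OPT}}\beta,\tag{1}$$
where $\mathrm{OPT}$ is the maximum over all allocations. This inequality holds for all real $y$. The *gap* of a mechanism $\Gamma$ is $\mathrm{Gap}(\Gamma)=\sup_r(\mathrm{OPT}-\mathrm{SW})$.

**Incentives.** As in [1], *Markov DSIC* means that truthful continuation is optimal after every truthful prefix, against all opponent strategies. *IR* means that truthful participation has nonnegative expected utility. Our lower bound needs only the following weaker property.

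**Definition 1 (Approximate truthfulness).** A mechanism is *$\iota$-truthful* if, at every type profile with truthful opponents, no advertiser gains more than $\iota\beta$ in expectation by imitating another type throughout.

Every Markov DSIC mechanism is $0$-truthful.

**Definition 2 (Report size).** The first reports have *size $d$* if one of the following holds for the maps $r_i\mapsto\eta_i(r_i,q)$, over all advertisers and seed values:

- they are all continuous maps into $\mathbb R^d$; or
- each takes at most $2^d$ values.

Some regularity condition is necessary, since a discontinuous map can encode the whole type in one real number. We impose no regularity on the platform's rules.

**The constant.** Let $W=W_n>0$ solve $We^W=(n-1)/e$, and put $\kappa=1+W$. Then
$$(n-1)e^{-\kappa}=W,\qquad W_n=\log n-\log\log n-1+o(1)\quad(n\to\infty).$$

## 3 A Lower Bound for Every Report Format

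**Theorem 1 (Report-size lower bound).** *For each $n\ge2$ there is a constant $C_n$ with the following property. Take any vocabulary, horizon, full-support reference policy, and $\beta>0$. Let $\Gamma$ be $\iota$-truthful, with a $k$-bit seed and first reports of size $d\ge1$, where $d2^k\le N$. Then*
$$\mathrm{Gap}(\Gamma)\ \ge\ \beta\left(W_n-\frac{C_n}{\Lambda^2}-C_n\iota^{1/5}\right),\qquad\Lambda=1+\log\frac N{d2^k}.$$

*Proof sketch.* Give each response a random base level and a random favored advertiser. The favored advertiser is one level above the others, and consecutive levels differ in score by $\kappa$. We choose the level distribution to decay almost geometrically, with ratio $e^{-\kappa}$. An advertiser's own level then says almost nothing about whether it is favored. To beat LAMA, a mechanism must distinguish favored from unfavored responses at the same level.

Next, lower each advertiser's score very slightly on the responses where it is favored. By Gromov's waist theorem, these patterns of small discounts can be adjusted slightly, on average, so that they all produce the same first report. We arrange this simultaneously for many values of the reward on the empty response. An envelope argument along that reward shows that all the adjusted patterns give almost the same utility.

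Suppose that an advertiser won disproportionately on its discounted responses. A type with a different pattern could then imitate it and earn more than that common utility. Truthfulness therefore prevents the mechanism from making the distinction it needs. A Lagrangian form of (1) turns this constraint into the stated loss. ∎

**Scope.** The proof in Appendix A uses only rewards with $r_i(\ell)\le\beta\big(\log(N/P_0(\ell))+O_n(\Lambda^2)\big)$, so the theorem also holds on that bounded type space. The empty response is a convenience. Any fixed response can replace it if the reports along its path have total size $d$.

## 4 The Cooled Mixture Auction

LAMA's allocation is $\alpha_{i\ell}\propto e^{y_{i\ell}}$ [1]. Lowering the temperature by a small amount $\gamma$ improves the choice of winner at first order in $\gamma$. It also distorts the text, but near LAMA's worst cases that cost is of second order. Longer reports let us confine the distortion to small groups of responses. We describe the mechanism in units where $\beta=1$.

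**Sequential reports.** Partition $\mathcal L$ into $m$ groups, each an interval in lexicographic order. Fix $\tau=1-\gamma\in(0,1]$. For a nonempty set $S$ of responses, let
$$V_i(S)=\tau\log\sum_{\ell\in S}e^{y_{i\ell}/\tau}.$$
At prefix $s$, advertiser $i$ reports $V_i(g\cap\mathcal L([s,a]))$ for each group $g$ and token $a$ for which this set is nonempty. Both partitions consist of intervals, so there are at most $m+|\mathcal V|-1$ such sets. Any real vector is accepted as a report. We mark reported values with a hat.

**Allocation and next-token rule.** From the first reports the platform computes
$$\hat v_{ig}=\tau\log\sum_a e^{\hat V_i(g\cap\mathcal L([q,a]))/\tau},\qquad\Psi(\hat v)=\log\sum_g\Big(\sum_ie^{\hat v_{ig}/\tau}\Big)^{\tau}.$$
It privately draws a winner $i$ and a group $g$ with probability $\rho_{ig}=\partial\Psi/\partial\hat v_{ig}$. It then generates tokens from
$$\hat\pi(a\mid s)\propto\exp\big(\hat V_i(g\cap\mathcal L([s,a]))/\tau\big).$$
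Under truthful reports these factors telescope. For $\ell\in g$,
$$\alpha_{i\ell}=e^{\psi_g-\Phi}\,e^{(y_{i\ell}-\psi_g)/\tau},\qquad\psi_g=\tau\log\sum_{j}\sum_{\ell'\in g}e^{y_{j\ell'}/\tau},\qquad\Phi=\log\sum_ge^{\psi_g}.\tag{2}$$
At $\tau=1$ this is LAMA's allocation.

**Payment rule.** Let $v^0$ be the vector of group values of the zero reward function. Each advertiser $i$ pays the entry fee
$$\sum_g\rho_{ig}\hat v_{ig}-\Psi(\hat v)+\Psi(v^0,\hat v_{-i}).$$
The winner also pays $\tau\log\hat\pi(a\mid s)-\log\pi_{\rm ref}(a\mid s)$ for each generated token. To put the mechanism in the exact format of [1], replace token probabilities, payments, and the final allocation by their conditional expectations given the reports and tokens so far. This changes neither $\alpha$ nor any expected utility.

**Theorem 2 (Incentives and efficiency).**

*(a) $\mathrm{Gap}(\mathrm{LAMA})=\beta W_n$.*

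*(b) Let $2|\mathcal V|\le d\le N$ and $\Lambda=1+\log(N/d)$. For suitable groups and $\tau$, the cooled mixture auction is Markov DSIC and IR, all its reports are continuous and of dimension at most $d$, and its gap is at most $\beta(W_n-10^{-4}\Lambda^{-2})$.*

Theorems 1 and 2 together give the tradeoff.

**Corollary 1 (Tight tradeoff).** *Fix $n\ge2$ and let $2|\mathcal V|\le d\le N$. Among Markov DSIC and IR mechanisms with continuous reports of dimension at most $d$ and no public seed, the infimum of the gap is*
$$\beta\Big(W_n-\Theta_n\big((1+\log(N/d))^{-2}\big)\Big).$$

For example, with fixed $n$ and $\mathcal V$, reports of dimension polynomial in $L$ can improve on LAMA by $\Theta(\beta/L^2)$ and no more.

**The cost of incentives.** The obstruction in Theorem 1 depends on truthfulness.

**Proposition 1 (Without incentives).** *Generate the response as LAMA does, and then award it to an advertiser with the highest reward for it. Under truthful reports, this rule has gap at most $\beta S_n$, where*
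$$S_n=\log\frac{(n-1)\,n^{1/(n-1)}}{e\log n}<W_n.$$

This rule uses reports of dimension $|\mathcal V|$. By Theorem 1, a $0$-truthful seedless mechanism with the same guarantee needs first reports of size $\Omega_n(N)$. The difference $W_n-S_n$ tends to zero as $n$ grows, but it is substantial for small candidate sets.

| $n$ | Bound of [1], $\log n$ | LAMA's exact gap, $W_n$ | Without incentives, $S_n$ |
|---|---|---|---|
| 2 | 0.693 | 0.278 | 0.060 |
| 3 | 1.099 | 0.463 | 0.148 |
| 10 | 2.303 | 1.101 | 0.619 |

*Table 1: Welfare loss in units of $\beta$.*

## 5 Public Randomness

Theorem 1 treats one bit of seed as a doubling of the report size. We now show that a seed just beyond the range of that theorem removes almost all of the loss. Again take $\beta=1$.

**Perturbed reports.** Fix a table of vectors $G^1,\dots,G^{2^k}\in\mathbb R^{\mathcal L}$, and let the seed be a uniform index $j$. At prefix $s$, advertiser $i$ reports $\max_{\ell\in\mathcal L([s,a])}(y_{i\ell}+G^j_\ell)$ for every token $a$.

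**Allocation and payment.** An advertiser's bid is the largest entry of its first report. The highest bidder wins, and each token is chosen as a largest entry of the winner's current report. On reaching $\ell$, the winner pays the highest competing bid minus $\log P_0(\ell)+G^j_\ell$. The others pay nothing.

**Theorem 3 (A long seed suffices).** *For every $\varepsilon\in(0,1/2]$ there is a table with*
$$k\le\log_2N+O\big(\log\log N+\log(1/\varepsilon)\big)$$
*for which this mechanism has gap at most $\varepsilon\beta$, with KL divergence measured after averaging over the seed. Its reports are continuous and $|\mathcal V|$-dimensional. It is Markov DSIC and IR for every seed value.*

Fix $n$, $\mathcal V$, and a constant $c\in(0,W_n)$. By Theorems 1 and 3, the shortest seed with which a truthful mechanism with continuous $|\mathcal V|$-dimensional reports attains gap $c\beta$ has $\log_2N+O(\log\log N)$ bits. Theorem 3 concerns information only. We do not claim that its reports can be computed efficiently.

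## 6 Related Work

Dütting et al. [2] introduced token auctions for language models, and Soumalias, Curry, and Seuken [3] studied truthful aggregation at the level of responses. The closest work is that of Liu et al. [1], from whom we take the model, the soft-value reports, and the form of the entry fee. Their $\beta\log n$ guarantee is the best published bound that we know for short reports in this model, and they give no lower bound. Truthful payments for exponential weights go back to Huang and Kannan [4]. Our grouped allocation has the form of McFadden's nested logit [5].

Measuring communication by dimension is classical [6, 7]. Assadi et al. [8] separated truthful from non-truthful communication in combinatorial auctions, and Dughmi and Vondrák [9] proved value-query lower bounds for truthfulness in expectation. Dobzinski, Ron, and Vondrák [10] showed that dominant strategies can force information into the first round of messages. Qiu [11] strengthened their bounds, in part by varying the value of a special outcome. Our use of the empty response is similar in spirit. Their arguments exploit contingent strategies of opponents on a public blackboard. Ours uses the standard subgradient inequality for utilities [12] and needs only approximate truthfulness in expectation against truthful opponents.

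The waist theorem is due to Gromov [13], and we use the statement proved in Klartag [14]. Lui et al. [15] applied waist inequalities to dimensionality reduction. Theorem 3 combines the Gumbel-max identity with sampling in the manner of Newman [16]. Neither of our constants is new in itself: $W_n$ is the worst-case regret of a softmax choice among $n$ options, and $e^{S_n}$ is Specht's ratio [17].

## 7 Conclusion

For a fixed number of advertisers, LAMA's worst-case loss is asymptotically optimal among truthful seedless mechanisms with continuous reports of dimension $d=o(N)$. The available improvement has order $\beta/\log^2(N/d)$ for $d\ge2|\mathcal V|$, and a small change of temperature within groups attains that order. Richer summaries of the reward function are therefore of little help in the worst case. Our lower bound does not address a particular prior, or protocols in which advertisers respond to one another's reports. We have also left open the best dependence of $C_n$ on $n$.

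## A Proofs

We scale rewards and payments so that $\beta=1$, and we identify types with their scores. In Lemmas 2 and 3 and the proof of Theorem 1, constants in $O(\cdot)$ depend only on $n$. We use the following published result.

**Gaussian waist theorem** ([13]; [14, Theorem 1.1]). *Let $1\le D\le p$ and let $F:\mathbb R^p\to\mathbb R^D$ be continuous. Let $X$ and $X'$ be standard Gaussian vectors in $\mathbb R^p$ and $\mathbb R^D$. Then some fiber $S=F^{-1}(z)$ satisfies $\Pr[\mathrm{dist}_2(X,S)\le\rho]\ge\Pr[\|X'\|_2\le\rho]$ for all $\rho>0$.*

In particular, $\mathbb E\,\mathrm{dist}_2(X,S)\le\sqrt D$.

**Lemma 1 (Large fibers).** *Let $b\in\{0,1\}^p$ have independent coordinates, and let $1\le D\le p$. Suppose that $F$, defined on $[0,1]^p$, is either continuous into $\mathbb R^D$ or takes at most $2^D$ values. Then there is a map $b\mapsto\tilde b\in[0,1]^p$ such that $F(\tilde b)$ is constant and*
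$$\mathbb E\|\tilde b-b\|_1\le2p\,(D/p)^{1/4}.$$

*Proof.* Put $\nu=(D/p)^{1/4}$. In the continuous case, realize $b_\ell=\mathbf 1\{X_\ell>z_\ell\}$ for a standard Gaussian vector $X$ and thresholds $z_\ell\in[-\infty,\infty]$. Define
$$\varphi(X)_\ell=\min\{1,\max\{0,(X_\ell-z_\ell)/\nu\}\},$$
which is constant when $z_\ell$ is infinite. The Gaussian density is less than one, so $\mathbb E\|\varphi(X)-b\|_1\le p\nu$. The map $\varphi$ is $(\sqrt p/\nu)$-Lipschitz from $\ell_2$ to $\ell_1$.

Apply the waist theorem to $F\circ\varphi$, obtaining a fiber $S$. The set $\varphi(S)$ lies in a single fiber of $F$, which is compact. Let $\tilde b$ be a point of that fiber nearest to $b$ in $\ell_1$. Then
$$\mathbb E\|\tilde b-b\|_1\le p\nu+\sqrt{pD}/\nu=2p\nu.$$

In the finite case, some fiber of $F$ in $\{0,1\}^p$ has probability at least $2^{-D}$. Let $\tilde b$ be a nearest point of it, and let $\mu=\mathbb E\|\tilde b-b\|_1$. Changing one bit changes the distance to the fiber by at most one. The bounded differences inequality [18] gives
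$$2^{-D}\le\Pr[\tilde b=b]\le e^{-2\mu^2/p}.$$
Hence $\mu\le\sqrt{pD}\le p\nu$. ∎

**Lemma 2 (Level distribution).** *For each integer $M\ge2$ there is a positive distribution $f$ on $\{1,\dots,M\}$ with the following properties. With $f(0)=f(M+1)=0$, the function*
$$\theta(j)=\frac{f(j-1)}{f(j-1)+(n-1)f(j)},\qquad1\le j\le M+1,$$
*is nondecreasing, and for $J\sim f$,*
$$\mathbb E\,e^{\kappa J+\kappa\theta(J+1)}\le\big(e+O(M^{-2})\big)\,\mathbb E\,e^{\kappa J}.$$

*Proof.* Let $\omega=\pi/(M+1)$. Take $\sigma_j$ proportional to $\sin(j\omega)$, positive for $1\le j\le M$ and normalized by $\sum_{j=1}^M\sigma_j^2=1$. Set $f(j)\propto e^{-\kappa j}\sigma_j^2$. The ratios
$$\varrho_j=\sigma_{j+1}/\sigma_j=\cos\omega+\sin\omega\cot(j\omega),\qquad 1\le j\le M,$$
are decreasing and lie in $[0,2]$. Since $(n-1)e^{-\kappa}=W$, we have $\theta(j+1)=1/(1+W\varrho_j^2)$. Also $\theta(1)=0$, so $\theta$ is nondecreasing.

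The ratio of the two expectations is $\sum_j\sigma_j^2\phi(\varrho_j)$, where $\phi(\varrho)=\exp(\kappa/(1+W\varrho^2))$. This function is smooth on $[0,2]$ and satisfies $\phi(1)=e$. The identity $\sigma_{j-1}+\sigma_{j+1}=2\sigma_j\cos\omega$ gives $\sum_j\sigma_j\sigma_{j+1}=\cos\omega$. Therefore
$$\sum_j\sigma_j^2(\varrho_j-1)=\cos\omega-1,\qquad\sum_j\sigma_j^2(\varrho_j-1)^2\le2-2\cos\omega.$$
Both quantities are $O(M^{-2})$. Taylor's theorem for $\phi$ at $1$ completes the proof. ∎

For the next lemma, let $\ell_0=[q,\texttt{EOS}]$, $\mathcal L'=\mathcal L\setminus\{\ell_0\}$, and $N'=N-1$. Write a type as $(w,t)$, where $w$ lists its scores on $\mathcal L'$ and $t$ is its score on $\ell_0$. Given an integer $M\ge2$ with $M^2\le N'$, set
$$h=M^{-2},\qquad R=\kappa(M+1),\qquad t_0=\log(hN')\ge0.$$
Let $\mathcal T=\{t_0,t_0+h^2,\dots,t_1\}$, where $t_1$ is the first grid point at or above $R+\log N'+\kappa/h$. Then $t_1-t_0=O(1/h)$, so $|\mathcal T|=O(h^{-3})$.

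**Lemma 3 (Types with equal reports).** *Suppose that $\Gamma$ is $\iota$-truthful with $\iota\le h^5$, and that $\mathrm{Gap}(\Gamma)\le W$. Fix an advertiser $i$ and opponent types in $[0,R]^{\mathcal L'}\times\{t_0\}$. Let $w,w'\in[0,R]^{\mathcal L'}$ satisfy $\|w-w'\|_\infty\le h$. Suppose that $(w,t)$ and $(w',t)$ send the same first report for every $t\in\mathcal T$ and every seed value. Then*
$$\sum_{\ell\in\mathcal L'}\alpha_{i\ell}(w,t_0)\,(w'_\ell-w_\ell)\le O(h^2).$$

*Proof.* Let $U$ be advertiser $i$'s truthful expected utility against the fixed opponents. Type $y'$ can imitate type $y$, so
$$U(y')\ge U(y)+\langle\alpha_i(y),y'-y\rangle-\iota.\tag{3}$$
The response $\ell_0$ ends after one round of reports. Hence, for $t\in\mathcal T$, the probability $a(t)=\alpha_{i\ell_0}$ is the same for $(w,t)$ and $(w',t)$. Applying (3) in both directions between consecutive grid points gives
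$$h^2a(t)-\iota\le U(w,t+h^2)-U(w,t)\le h^2a(t+h^2)+\iota.$$
The same bounds hold for $w'$. Put $\Delta(t)=U(w',t)-U(w,t)$. Subtracting and summing over the grid gives
$$\Delta(t_0)\le\Delta(t_1)+h^2\big(a(t_1)-a(t_0)\big)+2\iota|\mathcal T|\le\Delta(t_1)+O(h^2).\tag{4}$$

Now consider the profile in which $i$ has type $(w',t_1)$, and write $a=a(t_1)$. We have $\mathrm{OPT}\ge t_1$. Also $t_0\le\log N'$ and $\mathcal H(x)\le\log2+(1-x_{\ell_0})\log N'$. Therefore
$$\mathrm{SW}\le at_1+(1-a)(R+\log N')+\log2.$$
The gap assumption gives $(1-a)\kappa/h\le W+\log2<\kappa$, so $1-a\le h$.

Thus type $(w',t_1)$ wins on $\mathcal L'$ with probability at most $h$. Applying (3) with $y=(w',t_1)$ and $y'=(w,t_1)$ gives $\Delta(t_1)\le h^2+\iota$. By (3) once more, the sum in the statement is at most $\Delta(t_0)+\iota$. The claim follows from (4). ∎

**Lemma 4 (Entropy and the largest mass).** *Let $\lambda$ be a distribution on the advertisers, and put $\chi=\kappa\lambda_{\max}-1$. Then*
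$$\mathcal H(\lambda)\le W+\log\kappa-\chi-2\chi^2/\kappa^2.$$

*Proof.* Spreading the remaining mass uniformly shows that $\mathcal H(\lambda)\le H_n(\lambda_{\max})$, where
$$H_n(p)=-p\log p-(1-p)\log\frac{1-p}{n-1}.$$
Using $(n-1)/W=e^\kappa$, we find $H_n(1/\kappa)=W+\log\kappa$ and $H_n'(1/\kappa)=-\kappa$. Since $H_n''\le-4$, Taylor's theorem at $1/\kappa$ gives the bound. ∎

**Lemma 5 (Loss of the cooled allocation).** *Suppose that each group has at most $B$ responses. Let $A=1+\log B$ and $0\le\gamma\le1/(4A)$. At every profile, allocation (2) satisfies*
$$\mathrm{OPT}-\mathrm{SW}\le(1-\gamma)W+17\kappa^2\gamma^2A^2.$$

*Proof.* For $\ell\in g$, define
$$u_\ell=\tau\log\sum_ie^{y_{i\ell}/\tau},\qquad\lambda_i(\ell)=e^{(y_{i\ell}-u_\ell)/\tau},\qquad Z_\ell=(\psi_g-u_\ell)/\tau.$$
Here $\lambda(\ell)$ is the winner's distribution given $\ell$, and $e^{-Z_\ell}$ is the probability of $\ell$ given its group. From (2),
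$$\log x_\ell=u_\ell-\Phi-\gamma Z_\ell,\qquad\max_iy_{i\ell}=u_\ell+\tau\log\lambda_{\max},\qquad\sum_i\lambda_iy_{i\ell}=u_\ell-\tau\mathcal H(\lambda).$$
Substituting into (1), with expectations over $\ell\sim x$, gives
$$\mathrm{OPT}-\mathrm{SW}=\log\mathbb E\big[\lambda_{\max}^\tau e^{\gamma Z}\big]-\gamma\,\mathbb EZ+\tau\,\mathbb E\mathcal H(\lambda).\tag{5}$$

Put $\xi=e^{\gamma Z}-1\ge0$ and $\chi=\kappa\lambda_{\max}-1$. The inequalities $\log z\le z-1$ and $(1+\chi)^\tau\le1+\tau\chi$ bound the first term of (5) by
$$-\tau\log\kappa+\mathbb E[\xi+\tau\chi+\tau\chi\xi].$$
Applying Lemma 4 to the last term yields
$$\begin{aligned}\mathrm{OPT}-\mathrm{SW}&\le\tau W+\mathbb E[\xi-\log(1+\xi)]+\tau\,\mathbb E\big[\chi\xi-2\chi^2/\kappa^2\big]\\&\le\tau W+\big(\tfrac12+\tfrac{\kappa^2}8\big)\mathbb E\xi^2.\end{aligned}$$

Within a group, the responses with $Z>\log B+z$ have total conditional probability at most $e^{-z}$. So $Z$ is stochastically dominated by $\log B$ plus a unit exponential variable. Since $\xi\le\gamma Ze^{\gamma Z}$ and $\gamma\le1/(4A)$,
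$$\mathbb E\xi^2\le\gamma^2e^{1/2}\int_0^\infty(\log B+z)^2e^{-z/2}\,dz\le16e^{1/2}\gamma^2A^2\le27\gamma^2A^2.$$
Finally, $27(\frac12+\frac{\kappa^2}8)\le17\kappa^2$ because $\kappa\ge1$. ∎

**Lemma 6 (A small Gumbel table).** *Write $\mathrm{LSE}(v)=\log\sum_\ell e^{v_\ell}$. For $\varepsilon\in(0,1/2]$ there are a power of two $Q=O(N\varepsilon^{-2}\log(N/\varepsilon))$ and vectors $G^1,\dots,G^Q\in\mathbb R^{\mathcal L}$ such that*
$$\hat\Phi(v)=\frac1Q\sum_j\max_\ell(v_\ell+G^j_\ell)$$
*satisfies $|\hat\Phi(v)-\mathrm{LSE}(v)|\le\varepsilon/2$ for all $v\in\mathbb R^{\mathcal L}$.*

*Proof.* Let $Q$ be the least power of two above $CN\varepsilon^{-2}\log(N/\varepsilon)$, for a large absolute constant $C$. Draw the entries independently from the Gumbel distribution with scale one and mean zero. Each satisfies $\Pr[|G|>A]\le3e^{-A}$. With $A=\log(12NQ)$, all entries lie in $[-A,A]$ with probability at least $3/4$.

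For fixed $v$, the variable $\max_\ell(v_\ell+G^j_\ell)-\mathrm{LSE}(v)$ has this same Gumbel distribution, which is sub-exponential. Bernstein's inequality gives
$$\Pr\big[|\hat\Phi(v)-\mathrm{LSE}(v)|>\varepsilon/8\big]\le2e^{-cQ\varepsilon^2}$$
for an absolute $c>0$. Take an $\varepsilon/8$-net of $[-2A,0]^{\mathcal L}$ in the sup norm, with at most $(17A/\varepsilon)^N$ points. For large $C$, a union bound shows that all net points have error at most $\varepsilon/8$ with probability at least $1/2$. Fix a table for which both events hold.

Both functions commute with adding a constant to all coordinates, so we may assume $\max_\ell v_\ell=0$. Raising all coordinates below $-2A$ to $-2A$ leaves $\hat\Phi$ unchanged and changes $\mathrm{LSE}$ by at most $Ne^{-2A}\le\varepsilon/8$. Both functions are $1$-Lipschitz in the sup norm, so passing to the net costs at most $\varepsilon/4$. The total error is at most $\varepsilon/2$. ∎

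### Proof of Theorem 1

We may assume $\mathrm{Gap}(\Gamma)\le W$. Let
$$M=\big\lfloor\min\{\Lambda/(5\kappa),\ \iota^{-1/10}\}\big\rfloor,$$
where the second entry is infinite if $\iota=0$. If $M$ is below a constant depending on $n$, the claimed bound is nonpositive for large $C_n$. So assume that $M$ is large.

We then have $\iota\le M^{-10}$ and $N/(d2^k)\ge e^{5\kappa M-1}$. In particular $M^2\le N'$, and we may use the parameters of Lemma 3. Since $h=O(\Lambda^{-2}+\iota^{1/5})$, it suffices to find a profile with loss at least $W-O(h)$.

Set $D=d2^k|\mathcal T|$ and $\zeta=2(D/N')^{1/4}$. Then $\zeta=O(M^{3/2}e^{-5\kappa M/4})$. For large $M$ this gives
$$D\le N',\qquad\zeta e^R\le h.\tag{6}$$

**Step 1: random levels.** Independently for each $\ell\in\mathcal L'$, draw $J_\ell\sim f$ from Lemma 2 and an independent uniform advertiser $c_\ell$. Put
$$b_{i\ell}=\mathbf 1\{c_\ell=i\},\qquad K_{i\ell}=J_\ell+b_{i\ell}.$$
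Fix $i$ and condition on the vector $K_i$. The bits $b_{i\ell}$ are then independent over $\ell$, and Bayes' rule shows that their means are $\theta(K_{i\ell})$.

**Step 2: moving into a fiber.** For each $i$ and each value of $K_i$, define $F$ on $[0,1]^{\mathcal L'}$ as follows. The value $F(b)$ lists advertiser $i$'s first reports at the types $(\kappa K_i-hb,t)$, over all $t\in\mathcal T$ and all seed values. These are valid types, because their scores are nonnegative. The map $F$ is either continuous into $\mathbb R^D$ or takes at most $2^D$ values.

Apply Lemma 1 to the conditional law of $b_i$ given $K_i$. We obtain a vector $\tilde b_i$, determined by $(K_i,b_i)$, such that $F(\tilde b_i)$ depends only on $K_i$. Put $\bar b_i=\mathbb E[\tilde b_i\mid K_i]$. Lemma 1 and Jensen's inequality give
$$\mathbb E\|\tilde b_i-b_i\|_1\le\zeta N',\qquad\|\bar b_i-\theta(K_i)\|_1\le\zeta N'.\tag{7}$$
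Our random profile is
$$y_i=(\kappa K_i-h\tilde b_i,\ t_0),\qquad i=1,\dots,n.$$
It has finitely many outcomes, and all its scores on $\mathcal L'$ lie in $[0,R]$.

**Step 3: the incentive constraint.** Fix an outcome, and let $\alpha$ be the mechanism's allocation at that profile. Let $\tilde b'$ be any possible value of $\tilde b_i$ given the same $K_i$. Lemma 3 applies to $w=\kappa K_i-h\tilde b_i$ and $w'=\kappa K_i-h\tilde b'$. Dividing its conclusion by $h$ gives
$$\sum_{\ell\in\mathcal L'}\alpha_{i\ell}(\tilde b_{i\ell}-\tilde b'_\ell)\le O(h).$$
Keep $\alpha$ and $\tilde b_i$ fixed, and average $\tilde b'$ over the conditional law of $\tilde b_i$ given $K_i$. For every outcome and every $i$, we get
$$\sum_{\ell\in\mathcal L'}\alpha_{i\ell}(\tilde b_{i\ell}-\bar b_{i\ell})\le O(h).\tag{8}$$

**Step 4: bounding the welfare.** Define adjusted scores by $\hat y_{i\ell_0}=t_0$ and
$$\hat y_{i\ell}=y_{i\ell}-\kappa(\tilde b_{i\ell}-\bar b_{i\ell}),\qquad\ell\in\mathcal L'.$$
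Let $X=\sum_{\ell\in\mathcal L}\max_ie^{\hat y_{i\ell}}$. By (8), and by (1) applied to $\hat y$,
$$\mathrm{SW}\le\langle\alpha,\hat y\rangle+\mathcal H(x)+O(h)\le\log X+O(h).\tag{9}$$

For $\ell\in\mathcal L'$, put
$$E_\ell=\sum_i\big(|b_{i\ell}-\tilde b_{i\ell}|+|\bar b_{i\ell}-\theta(K_{i\ell})|\big).$$
We have $y_{i\ell}\le\kappa J_\ell+\kappa b_{i\ell}$, and $\theta$ is nondecreasing. Hence
$$\begin{aligned}\hat y_{i\ell}&\le\kappa J_\ell+\kappa\theta(K_{i\ell})+\kappa(b_{i\ell}-\tilde b_{i\ell})+\kappa\big(\bar b_{i\ell}-\theta(K_{i\ell})\big)\\&\le\kappa J_\ell+\kappa\theta(J_\ell+1)+\kappa\min\{2,E_\ell\}.\end{aligned}$$
The first two terms sum to at most $R$, and $e^{\kappa z}\le1+e^{2\kappa}z$ for $z\in[0,2]$. Therefore
$$\max_ie^{\hat y_{i\ell}}\le e^{\kappa J_\ell+\kappa\theta(J_\ell+1)}+e^{R+2\kappa}E_\ell.$$
Let $\mu=\mathbb Ee^{\kappa J}\ge1$. Lemma 2, (6), and (7) give
$$\mathbb EX\le hN'+(e+O(h))\mu N'+2n\,e^{R+2\kappa}\zeta N'\le(e+O(h))\,\mu N'.$$

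**Step 5: comparison with the optimum.** Advertiser $c_\ell$ has score at least $\kappa(J_\ell+1)-h$ at $\ell$. So $Y=e^{\mathrm{OPT}}$ satisfies $\mathbb EY\ge e^{\kappa-h}\mu N'$. Since $X>0$, some outcome has $Y/X\ge\mathbb EY/\mathbb EX$. At that outcome, (9) gives
$$\mathrm{OPT}-\mathrm{SW}\ge\log\frac{e^{\kappa-h}}{e+O(h)}-O(h)\ge\kappa-1-O(h)=W-O(h).\qquad∎$$

### Proof of Theorem 2

(a) Lemma 5 with $\gamma=0$ gives $\mathrm{Gap}(\mathrm{LAMA})\le W$. For equality, take $r_1\equiv\kappa$ and all other rewards zero. LAMA generates from $P_0$, and advertiser 1 wins with probability $e^\kappa/(e^\kappa+n-1)=1/\kappa$. Thus $\mathrm{SW}=1$, while $\mathrm{OPT}=\kappa$.

(b) We first verify the incentives. Condition on the platform having drawn $(i,g)$ and reached prefix $s$. Any continuation strategy of $i$ induces a distribution $\pi$ on $g\cap\mathcal L(s)$, regardless of the opponents' later reports. Let $P_0(s)$ be the reference probability of the prefix. The expected reward minus the remaining token payments is
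$$\mathbb E_\pi y_{i\ell}+\tau\mathcal H(\pi)-\log P_0(s)\le V_i(g\cap\mathcal L(s))-\log P_0(s).\tag{10}$$
This is the Gibbs inequality, and truthful reports attain equality for all groups at once. If another advertiser was drawn, $i$'s later reports do not affect its utility. Truthful continuation is therefore optimal after the first round, whatever the posterior over the draw.

At the query, write $v_{ig}=V_i(g)$. By (10), any strategy earns at most
$$\sum_g\rho_{ig}(v_{ig}-\hat v_{ig})+\Psi(\hat v)-\Psi(v^0,\hat v_{-i})\ \le\ \Psi(v_i,\hat v_{-i})-\Psi(v^0,\hat v_{-i}).$$
The inequality holds because $\rho=\nabla\Psi(\hat v)$ and $\Psi$ is convex, being a log-sum-exp of convex functions. Truthful reporting earns exactly the right side. That value is nonnegative, since $\Psi$ is increasing and $v_i\ge v^0$. This proves Markov DSIC and IR.

Now take $m=d-|\mathcal V|+1\ge d/2$ groups of nearly equal size. The reports are continuous and have dimension at most $d$. Each group has at most $B=\lceil N/m\rceil\le4N/d$ responses, so $A=1+\log B\le(1+\log4)\Lambda$. Choose
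$$\gamma=\frac W{34\kappa^2A^2}\le\frac1{4A}.$$
Since $W/\kappa\ge W_2/(1+W_2)>0.217$, Lemma 5 bounds the gap by
$$W-\frac{W^2}{68\kappa^2A^2}\le W-\frac1{1500A^2}\le W-\frac{10^{-4}}{\Lambda^2}.\qquad∎$$

### Proof of Theorem 3

Use the table of Lemma 6, so that $k=\log_2Q$ has the stated size. Fix the seed $j$, and let $B$ be the highest competing bid. If advertiser $i$ wins and reaches $\ell$, its utility is $y_{i\ell}+G^j_\ell-B$. If it loses, its utility is zero. Truthful reports earn
$$\max\Big\{0,\ \max_\ell(y_{i\ell}+G^j_\ell)-B\Big\},$$
which no strategy can exceed. From any later prefix, truthful reports lead the winner to its best remaining response, and a loser's reports have no effect. This proves Markov DSIC and IR.

Let $v_\ell=\max_iy_{i\ell}$. Under truthful reporting, the generated response maximizes $v_\ell+G^j_\ell$, and its winner has score $v_\ell$. With $x$ denoting the response distribution over a uniform seed, it follows that $\mathrm{SW}=\langle x,v\rangle+\mathcal H(x)$ and
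$$\hat\Phi(v')\ge\hat\Phi(v)+\langle x,v'-v\rangle\qquad\text{for all }v'.$$
By Lemma 6,
$$\langle x,v\rangle+\big(\mathrm{LSE}(v')-\langle x,v'\rangle\big)\ge\mathrm{LSE}(v)-\varepsilon=\mathrm{OPT}-\varepsilon.$$
Take $v'_\ell=\log x_\ell$ on the support of $x$, and let the other coordinates tend to $-\infty$. The term in parentheses tends to $\mathcal H(x)$, so $\mathrm{SW}\ge\mathrm{OPT}-\varepsilon$. ∎

### Proof of Proposition 1

LAMA's last reports reveal every advertiser's reward for the generated response, so the rule needs no further messages. Use the notation of Lemma 5 with $\tau=1$. The optimum is $\Phi+\log\mathbb E\lambda_{\max}$, and the rule has welfare $\Phi+\mathbb E\log\lambda_{\max}$.

Since $\lambda_{\max}\in[1/n,1]$, we can write $\mathbb E\lambda_{\max}=p+(1-p)/n$ with $p\in[0,1]$. Convexity of $-\log$ gives $-\mathbb E\log\lambda_{\max}\le(1-p)\log n$. The loss is therefore at most
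$$\phi(p)=\log\big(1+(n-1)p\big)-p\log n.$$
This function is strictly concave and vanishes at $0$ and $1$. Its maximum is attained at $p^*=1/\log n-1/(n-1)\in(0,1)$ and equals $S_n$.

For the strict inequality, let a random distribution $\lambda$ be a point mass with probability $p^*$ and uniform otherwise. Then $S_n=\log\mathbb E\lambda_{\max}+\mathbb E\mathcal H(\lambda)$. Lemma 4 and $\log(1+\mathbb E\chi)\le\mathbb E\chi$ give
$$S_n\le W-2\,\mathbb E\chi^2/\kappa^2.$$
Since $\chi=W>0$ with probability $p^*$, we conclude that $S_n<W$. ∎
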